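# Non-stationary Risk-sensitive Reinforcement Learning: A Short Proof of the Dynamic Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Jin and Lavaei bounded the dynamic regret of reinforcement learning under the entropic risk measure when rewards and transitions drift within a variation budget. We give a short, self-contained proof of these bounds, for both known and unknown budgets. A stage-wise normalization makes the Bellman operator non-expansive for either sign of the risk parameter. Comparing the learner with the worst model of a time window restores exact optimism under drift. One partition of time and a charging argument then replace the imported analysis of the adaptive method. We obtain the model-based bounds as stated, and also with a smaller power of the horizon. For Q-learning, we show that the stated powers of the horizon fail when the risk parameter is small, and we prove corrected bounds.

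## 1 Introduction

Risk-sensitive reinforcement learning (RL) scores a policy by a functional of its return other than the mean. The entropic risk measure is the classical choice because it admits dynamic programming (Howard and Matheson 1972). When the environment also drifts, the learner is compared with the best policy of each episode, and its total shortfall is the dynamic regret.

The main result of Ding, Jin and Lavaei (2023), cited below as DJL, bounds this regret by
$$\widetilde O\big(e^{|\beta|H}\,\mathrm{poly}(H,S,A)\,B^{1/3}M^{2/3}\big).$$
Here $\beta$ is the risk parameter, $H$ the horizon, $S$ and $A$ the numbers of states and actions, $B$ the variation budget and $M$ the number of episodes. Their Theorems 3.1 and 3.2 assume that $B$ is known and periodically restart a model-based learner (RSMB) or a Q-learner (RSQ). Their Theorem 4.1 does not assume that $B$ is known.

Three difficulties make the proof long. (1) The exponential Bellman equation multiplies errors by reward-dependent factors, and its inequalities reverse with the sign of $\beta$. (2) Drift destroys optimism, so correction terms run through every induction. (3) The adaptive bound depends on the multi-scale analysis of Wei and Luo (2021).

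Our contributions, compared with DJL in Table 1, are the following.

- We remove (1) and (2) by changing the scale and the comparator. One proposition then covers both learners and both signs of $\beta$, and the restart bounds follow in a few lines.
- We remove (3) by proving the adaptive bound directly, for the same schedule and tests.
- We correct the two RSQ statements and give an example showing that a correction is necessary.

| Algorithm | Stated in DJL | Proved here for all $\beta\ne0$ |
|---|---|---|
| Restart-RSMB | $H^2S^{2/3}A^{1/3}$ | the same with their period; $H^{5/3}S^{2/3}A^{1/3}$ with period $W^*$ |
| Restart-RSQ | $H^{9/4}(SA)^{1/3}$ † | $H^2(SA)^{1/3}$ with period $W^*$ |
| Adaptive-RSMB | $H^2S^{2/3}A^{1/3}$ | $H^{5/3}S^{2/3}A^{1/3}$ |
| Adaptive-RSQ | $H^{5/3}(SA)^{1/3}$ † | $H^2(SA)^{1/3}$ |

*Table 1: The coefficient of $e^{|\beta|H}B^{1/3}M^{2/3}$, up to logarithms. The period $W^*$ is defined in Theorem 1. The claims marked † fail at $\beta=1/H$, the first because of its restart period. We recover both when $|\beta|\ge H^{-3/8}$.*

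The minimax lower bound of DJL is a separate result, which we do not revisit.

### 1.1 Related work

**Non-stationary RL.** Periodic restarts were analyzed for bandits by Besbes, Gur and Zeevi (2014) and for Q-learning by Mao et al. (2020). The adaptive method is the MASTER reduction of Wei and Luo (2021), which builds on Auer, Gajane and Ortner (2019) and Chen et al. (2019). From this line we take nearly stationary intervals and the idea that a well-timed fresh learner exposes a change. Suk and Kpotufe (2022) count restarts against one fixed partition of time, as we do. Our comparator is a robust value function in the sense of Iyengar (2005) and Nilim and El Ghaoui (2005). Li et al. (2022) use such functions to bound values in time-varying MDPs.

**Risk-sensitive RL.** Regret bounds for the stationary entropic problem begin with Fei et al. (2020). The exponential recursion and the stage-dependent bonuses are due to Fei et al. (2021), and Liang and Luo (2022) give a distributional analysis. Converting exponential-utility planning into risk-neutral planning goes back at least to Koenig and Simmons (1994), and our normalization is a finite-horizon variant of that idea. The Q-learning weights and the way we sum them come from Jin et al. (2018). We know of no proof of the DJL bounds other than the original.

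## 2 Problem formulation

### 2.1 Notations

An *interval* is a set of consecutive episodes, and $\operatorname{avg}_I x=|I|^{-1}\sum_{m\in I}x_m$. We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The symbol $\widetilde O$ hides absolute constants and powers of $\log(6MHSA/\delta)$, where $\delta\in(0,1]$ is the failure probability. Put
$$\kappa=1+|\beta|,\qquad L=\frac{e^{|\beta|H}-1}{|\beta|},\qquad \Lambda=\kappa L\le\big(1+\min\{H,1/|\beta|\}\big)e^{|\beta|H}.\tag{1}$$

### 2.2 Episodic MDP and entropic objective

Episode $m\in[M]$ has rewards $r_h^m(s,a)\in[0,1]$ and transition kernels $P_h^m(\cdot\mid s,a)$ for $h\in[H]$. These are unknown and fixed in advance. The learner picks a policy $\pi^m$, starts at a fixed state $s_1$, and observes its trajectory $(s_h^m,a_h^m)_h$ and the rewards along it. For $\beta\neq0$, the value of a policy $\pi$ in episode $m$ is
$$V_h^{\pi,m}(s)=\frac1\beta\log\mathbb E_{\pi,m}\big[e^{\beta(r_h+\dots+r_H)}\mid s_h=s\big],$$
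and $V_h^{*,m}=\max_\pi V_h^{\pi,m}$.

### 2.3 Normalized Bellman equation

Let $k_h=H-h+1$. For $h\in[H]$ define
$$u_h(x)=\frac{e^{\beta x}-1}{e^{\beta k_h}-1},\qquad T_h(r,y)=(1-y)\,u_h(r)+y\,u_h(r+k_{h+1}),$$
and set $u_{H+1}(0)=0$. For either sign of $\beta$, the function $u_h$ increases from $0$ to $1$ on $[0,k_h]$. On that range,
$$\min u_h'=\frac{|\beta|}{e^{|\beta|k_h}-1},\qquad \kappa_h:=\max u_h'=|\beta|+\min u_h'\le|\beta|+\frac1{k_h}\le\kappa.\tag{2}$$
Hence $T_h$ maps $[0,1]^2$ into $[0,1]$ and has two properties that we use throughout:

- it is increasing and $\kappa_h$-Lipschitz in $r$;
- it is affine in $y$, with slope $\gamma_h(r)\in[0,1]$.

For $r\in[0,1]$ and $x\in[0,k_{h+1}]$ we have
$$u_h(r+x)=T_h(r,u_{h+1}(x)),\tag{3}$$
since both sides are affine in $e^{\beta x}$ and agree at the endpoints. Also $u_h(V_h^{\pi,m})$ is the expectation of $u_h(r_h+\dots+r_H)$. Therefore $v_h^{*,m}=u_h(V_h^{*,m})$ satisfies
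$$v_h^{*,m}(s)=\max_a\,\mathcal B_h^mv_{h+1}^{*,m}(s,a),\qquad\text{where }\ \mathcal B_h^mv=T_h(r_h^m,P_h^mv).$$

### 2.4 Variation budget

For an interval $I$, let
$$d_h(I)=\kappa\sum_{m:\ m,m+1\in I}\Big(\max_{s,a}|r_h^m-r_h^{m+1}|+\max_{s,a}\|P_h^m-P_h^{m+1}\|_1\Big),\qquad\Delta(I)=\sum_{h=1}^Hd_h(I).$$
The variation budget is $B=\Delta([M])/\kappa$. As in DJL, we assume $B>0$.

### 2.5 Performance metric

Put $f_m^*=u_1(V_1^{*,m}(s_1))$ and $f_m=u_1(V_1^{\pi^m,m}(s_1))$. Let $R_m\in[0,1]$ be $u_1$ applied to the total reward of episode $m$. Its conditional mean is $f_m$. By (2), $u_1'\ge1/L$, so
$$\operatorname{D-Regret}(M):=\sum_{m=1}^M\big(V_1^{*,m}-V_1^{\pi^m,m}\big)(s_1)\le L\sum_{m=1}^M(f_m^*-f_m).\tag{4}$$

## 3 Restart algorithms for a known variation budget

Both learners keep tables $q_h(s,a)\in[0,1]$, set $v_h(s)=\max_aq_h(s,a)$ and $v_{H+1}=0$, and act greedily. These tables correspond to the tables $G_h$ of DJL through $q_h=(G_h-1)/(e^{\beta k_h}-1)$. A superscript $m$ marks the tables used to choose actions in episode $m$. We call $g_m=v_1^m(s_1)$ the learner's *estimate*.

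Fix an absolute constant $C_1\ge4$. Let $\iota=\log(6NHSA/\delta)$, where $N\le M$ is an upper bound on the number of episodes that one copy of the learner plays. The restart algorithms start a fresh copy every $W$ episodes, with $W$ rounded up and capped at $M$.

### 3.1 The model-based learner

Suppose $(s,a)$ has been visited $t$ times at step $h$. Let $\hat r$ be the sum of the observed rewards divided by $t+1$. Let $\hat P(s')=(t_{s'}+1/S)/(t+1)$, where $t_{s'}$ counts the observed transitions to $s'$. Before each episode, RSMB computes, for $h=H,\dots,1$,
$$q_h(s,a)=\min\{1,\ T_h(\hat r,\hat Pv_{h+1})+b_h(t)\},\qquad b_h(t)=C_1(1+\kappa_h)\sqrt{\frac{S\iota}{t+1}}.$$
With $N=W$, this is Algorithm 1 of DJL, including its bonus and the regularizer $\lambda=1$ chosen in their proof.

### 3.2 The Q-learner

RSQ stores a table $\bar q_h$, initially $1$, and uses $q_h=\min\{1,\bar q_h\}$. Suppose the $t$-th visit to $(s,a)$ at step $h$ yields reward $r$ and next state $s'$. The update is
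$$\bar q_h(s,a)\leftarrow(1-\alpha_t)\bar q_h(s,a)+\alpha_t\big[T_h(r,v_{h+1}(s'))+b(t)\big],$$
where $\alpha_t=(H+1)/(H+t)$ and $b(t)=C_1\sqrt{H\iota/t}$.

This is the learner analyzed in Appendix B of DJL. Their pseudocode differs from that analysis: it has $S$ in place of $H$ in the bonus, stores the clipped value, and initializes differently for $\beta<0$. We follow the analyzed version.

### 3.3 Theoretical results and discussions

Set $K=HS\sqrt A$ for RSMB and $K=\sqrt{H^3SA}$ for RSQ.

**Theorem 1.** *For either learner and any period $W>0$, with probability at least $1-\delta$,*
$$\operatorname{D-Regret}(M)=\widetilde O\Big(\Lambda\big(KM/\sqrt W+WB+K\sqrt M\big)\Big).$$
*In particular, the period $W^*=(KM/B)^{2/3}$ gives*
$$\operatorname{D-Regret}(M)=\widetilde O\Big(\Lambda\big(K^{2/3}B^{1/3}M^{2/3}+K\sqrt M\big)\Big).\tag{5}$$

Appendix A contains the proof. The term $K\sqrt M$ matters only when the prescribed period exceeds $M$. DJL leave it out, but some such term is needed because regret does not vanish as $B\to0$.

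By (1), $\Lambda\le2He^{|\beta|H}$. For RSMB, their period $W=(M/B)^{2/3}S^{2/3}A^{1/3}$ therefore gives exactly the bound of their Theorem 3.1,
$$\widetilde O\big(e^{|\beta|H}H^2S^{2/3}A^{1/3}B^{1/3}M^{2/3}\big).$$
The period $W^*$ lowers $H^2$ to $H^{5/3}$. For RSQ, $W^*$ gives the bound of their Theorem 3.2 with $H^2$ in place of $H^{9/4}$. None of these periods depends on $\beta$.

Their proof for RSQ uses $W=(M/B)^{2/3}H^{-3/4}(SA)^{1/3}$. At that period, Theorem 1 has leading term $\Lambda H^{15/8}(SAB)^{1/3}M^{2/3}$. By (1), this implies their bound when $|\beta|\ge H^{-3/8}$.

## 4 Adaptive algorithm for an unknown variation budget

### 4.1 Multi-scale schedule and tests

Take $N=M$ and define
$$c=32C_1\kappa K\iota,\quad\hat n=\log_2M+1,\quad\hat c=6\hat n\log(M/\delta)\,c,\quad\rho(n)=\frac c{\sqrt n},\quad\hat\rho(n)=\frac{\hat c}{\sqrt n}.\tag{6}$$

The algorithm plays consecutive *blocks* of nominal lengths $1,2,4,\dots$. The *dyadic intervals* of a block are the block itself, its halves, its quarters, and so on. In a block of nominal length $\ell$, each dyadic interval $D$ is *scheduled* independently with probability $\sqrt{|D|/\ell}$. Thus the whole block is always scheduled.

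Every scheduled interval has its own fresh copy of the learner. In episode $m$, the copy of the shortest scheduled interval containing $m$ acts, supplies $g_m$ and is updated. All other copies pause.

After episode $m$, let $I$ be the part of the current block played so far, and let $U_m=\min_{\tau\in I}g_\tau$. An *alarm* is raised in either of two cases.

- **Test 1.** A scheduled interval $D$ ends at $m$, and $\operatorname{avg}_DR-U_m\ge9\hat\rho(|D|)$.
- **Test 2.** $\operatorname{avg}_I(g-R)\ge3\hat\rho(|I|)$.

An alarm ends the block, and the nominal lengths start again from $1$.

This is Algorithm 3 of DJL in the normalized scale, where their two sign cases coincide. For RSMB, $\rho$ is their choice up to its unspecified constant. For RSQ it is larger than their choice, which inherits the error described in Section 5.

### 4.2 Theoretical results and discussions

**Theorem 2.** *With either learner, the adaptive algorithm satisfies (5) with probability at least $1-\delta$.*

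Appendix B contains the proof. For RSMB, this gives Theorem 4.1 of DJL with $H^{5/3}$ in place of $H^2$. For RSQ, the leading term is $\Lambda H(SAB)^{1/3}M^{2/3}$. By (1), this gives their power $H^{5/3}$ when $|\beta|\ge H^{-2/3}$, and $H^2$ for every $\beta$.

## 5 A lower bound for RSQ

When DJL add up the RSQ bonuses at the end of their Appendix B, the sum over $h$ is dropped. This loses a factor $H$, which no other analysis can recover.

**Proposition 3.** *Let $\beta=1/H$, $n\ge H^3$ and $M\ge2$, and break ties in favor of the first action. There is an instance with $S=A=2$ and $B=1$ with the following property. If every episode is played by a copy of RSQ and no copy plays more than $n$ episodes, then*
$$\operatorname{D-Regret}(M)\ge\frac{MH^{5/2}}{4\sqrt n}.$$

Appendix C contains the proof. For Restart-RSQ, take $M=H^6$ and let $n$ be the period of DJL. The regret is $\Omega(H^{23/8}M^{2/3})$, against the claimed $\widetilde O(H^{9/4}M^{2/3})$. For Adaptive-RSQ, take $n=M=H^3$. The regret is at least $H^4/4$, against the claimed $\widetilde O(H^{11/3})$. So neither claim holds uniformly in $\beta$.

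## 6 Where the simplification comes from

**One scale for both risk attitudes.** After normalization, errors propagate with slopes in $[0,1]$. There are no sign cases and no exponential weights to track. The factor $e^{|\beta|H}$ enters once, in (4).

**Exact optimism under drift.** DJL compare the learner with the moving optimum, which it can underestimate. We compare it with the worst model of the window. Every sample comes from a model at least that good, so drift can only help optimism. The correction terms disappear, and the drift at each step is paid for a bounded number of times. Lemma 4 and Proposition 5 replace the eleven lemmas of their Appendices A and B.

**One partition and one charging argument.** DJL pass from copies to blocks to epochs through four lemmas whose proofs are left to Wei and Luo. We partition $[M]$ once. Each underestimate is charged either to a nearby boundary or to an interval that would raise an alarm if scheduled. One Chernoff bound controls all such intervals, over all scales and blocks.

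## 7 Conclusion and future work

The dynamic regret bounds follow from one guarantee for a single run of the learner. Beyond elementary inequalities, the proof uses only Azuma's inequality and standard estimates for the Q-learning weights. The adaptive argument uses the learner only through Proposition 5. Proving that proposition with a smaller $K$, for example with variance-dependent bonuses, would improve both theorems.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Fix an interval $I$ with $|I|\le N$. Write $d_h=d_h(I)$, and let $c=32C_1\kappa K\iota$ as in (6).

A *run in $I$* is a fresh copy of the learner playing some of the episodes of $I$. Whether it plays episode $m$ must be decided before that episode starts. Martingale differences indexed by visits or episodes of a run are set to zero if the visit or episode never occurs.

Let $t_h^m$ count the run's earlier visits to $(s_h^m,a_h^m)$ at step $h$. Suppose the first $n$ episodes of the run visit $(s,a)$ at that step $n_{s,a}$ times. Summing over those episodes gives
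$$\sum_m(t_h^m+1)^{-1/2}\le\sum_{s,a}2\sqrt{n_{s,a}}\le2\sqrt{SAn}.\tag{7}$$
By Azuma's inequality (Lemma 9), with probability at least $1-e^{-2\iota}$,
$$\sum_{m\in I}(R_m-f_m)\le c\sqrt{|I|}.\tag{8}$$

### A.2 The worst model of the window

Starting from $\underline v_{H+1}=0$, define
$$\underline{\mathcal B}_hv=T_h\Big(\min_{m\in I}r_h^m,\ \min_{m\in I}P_h^mv\Big),\qquad\underline q_h=\underline{\mathcal B}_h\underline v_{h+1},\qquad\underline v_h(s)=\max_a\underline q_h(s,a).$$
The minima are taken separately at each $(s,a)$. The operator $\underline{\mathcal B}_h$ is monotone, and the tables are deterministic with values in $[0,1]$. Put $F(I)=\underline v_1(s_1)$.

Let $r$ and $P$ be averages of $r_h^m(s,a)$ and $P_h^m(\cdot\mid s,a)$ over some episodes of $I$. For every $v$ with values in $[0,1]$, the two properties of $T_h$ give
$$0\le T_h(r,Pv)-\underline{\mathcal B}_hv(s,a)\le d_h.\tag{9}$$
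In particular, $0\le\mathcal B_h^mv-\underline{\mathcal B}_hv\le d_h$ for $m\in I$. Backward induction yields $0\le v_h^{*,m}-\underline v_h\le d_h+\dots+d_H$, and hence
$$F(I)\le f_m^*\le F(I)+\Delta(I)\qquad(m\in I).\tag{10}$$

### A.3 Value difference bounds

We use a pathwise form of the usual value difference lemma.

**Lemma 4.** *Let $w_h^m$ be $[0,1]$-valued functions of the state, determined before episode $m$, with $w_{H+1}^m=0$. With probability at least $1-2Ne^{-3\iota}$, for every $n$, the first $n$ episodes of a run satisfy*
$$\sum_m\big(w_1^m(s_1)-R_m\big)\le\sum_{m,h}\big[w_h^m(s_h^m)-\mathcal B_h^mw_{h+1}^m(s_h^m,a_h^m)\big]^++3\sqrt{nH\iota}.$$

*Proof.* Fix an episode and let $X_h=u_h(r_h+\dots+r_H)$, so that $X_1=R_m$ and $X_{H+1}=0$. By (3),
$$w_h(s_h)-X_h=\big[w_h(s_h)-T_h(r_h,w_{h+1}(s_{h+1}))\big]+\gamma_h(r_h)\big(w_{h+1}(s_{h+1})-X_{h+1}\big).$$
So $w_1(s_1)-R_m$ is the sum of the square brackets with weights $\prod_{i<h}\gamma_i(r_i)\in[0,1]$. Each weight is known before $s_{h+1}$ is drawn.

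Since $T_h$ is affine in its second argument, $T_h(r_h,w_{h+1}(s_{h+1}))$ has conditional mean $\mathcal B_h^mw_{h+1}(s_h,a_h)$. Replacing each such term by its mean leaves $nH$ martingale differences bounded by $1$. Apply Lemma 9 with $x=3\iota$ for each $n\le N$. ∎

**Proposition 5.** *For a run of either learner in $I$, the following hold with probability at least $1-e^{-2\iota}$.*

1. *Every episode $m$ of the run has $g_m\ge F(I)$.*
2. *For every $n$, the first $n$ episodes of the run satisfy $\sum_m(g_m-R_m)\le c\sqrt n+3n\Delta(I)$.*

*Proof.* For each learner we use Lemma 4 once, together with one concentration event for each $(h,s,a)$ and $t\in[N]$. Each of these events fails with probability at most $2e^{-3\iota}$. The total failure probability is at most $4NHSA\,e^{-3\iota}\le e^{-2\iota}$.

Given $(m,h,s,a)$, let $m_1,\dots,m_t$ be the earlier episodes in which the run visited $(s,a)$ at step $h$. Let $r_i$ and $s_i'$ be the rewards and next states observed there.

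**RSMB.** Apply Lemma 9 with $x=4S\iota$ to each of the $2^S$ sets $E$ of states. This gives
$$\Big|\sum_{i\le t}\big(\mathbf 1\{s_i'\in E\}-P_h^{m_i}(E\mid s,a)\big)\Big|\le3\sqrt{tS\iota}\qquad\text{for all }E.$$
Let $r$ and $P$ average the true rewards and kernels over the $t+1$ episodes $m_1,\dots,m_t,m$. Then
$$|\hat r-r|\le\frac1{t+1},\qquad\max_E|\hat P(E)-P(E)|\le4\sqrt{\frac{S\iota}{t+1}}.$$
Thus $|T_h(\hat r,\hat Pv)-T_h(r,Pv)|\le b_h(t)$ for all $[0,1]$-valued $v$ at once. By (9), at $(s,a)$,
$$\underline{\mathcal B}_hv_{h+1}^m\ \le\ q_h^m\ \le\ \mathcal B_h^mv_{h+1}^m+2b_h(t)+d_h.$$

The left inequality gives $v_h^m\ge\underline v_h$ by backward induction, which proves part 1. For part 2, use the right inequality in Lemma 4 with $w^m=v^m$, noting that $v_h^m(s_h^m)=q_h^m(s_h^m,a_h^m)$. By (7),
$$\sum_m(g_m-R_m)\le8C_1\kappa K\sqrt{n\iota}+n\Delta(I)+3\sqrt{nH\iota}\le c\sqrt n+n\Delta(I).$$

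**RSQ.** Put $y_h^m=(v_h^m-\underline v_h)(s_h^m)$. The $i$-th target splits as
$$T_h\big(r_i,v_{h+1}^{m_i}(s_i')\big)=\gamma_h(r_i)\,y_{h+1}^{m_i}+\mathcal B_h^{m_i}\underline v_{h+1}(s,a)+\xi_i,$$
where $\xi_i=T_h(r_i,\underline v_{h+1}(s_i'))-\mathcal B_h^{m_i}\underline v_{h+1}(s,a)$ is a martingale difference bounded by $1$.

For $t\ge1$, the stored value $\bar q_h^m(s,a)$ averages the targets plus bonuses with the weights $\alpha_t^i$ of Lemma 11. That lemma, and Lemma 9 with $x=3\iota$, give
$$\Big|\sum_i\alpha_t^i\xi_i\Big|\le b(t)\le\sum_i\alpha_t^ib(i)\le2b(t).$$
Combining this with (9), we get
$$0\le(\bar q_h^m-\underline q_h)(s,a)-\sum_{i\le t}\alpha_t^i\gamma_h(r_i)\,y_{h+1}^{m_i}\le3b(t)+d_h.\tag{11}$$

We have $y_{H+1}^m=0$ and $\underline q_h\le1$, and unvisited entries equal $1$. Backward induction with the left inequality therefore gives $q_h^m\ge\underline q_h$ and $y_h^m\ge0$ throughout the run. This proves part 1.

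For part 2, define the gap $z_h^m=\underline v_h(s_h^m)-\underline q_h(s_h^m,a_h^m)\ge0$. Since actions are greedy, (11) with $t=t_h^m$ gives
$$y_h^m+z_h^m=(q_h^m-\underline q_h)(s_h^m,a_h^m)\le\sum_{i\le t}\alpha_t^i\,y_{h+1}^{m_i}+5b(t+1)+d_h.$$
This also holds for $t=0$, because $b(1)\ge1$.

Let $Y_h$ and $Z_h$ be the sums of $y_h^m$ and $z_h^m$ over the first $n$ episodes. When we sum the last display, each $y_{h+1}^{m_i}$ receives total weight at most $\sum_{t\ge i}\alpha_t^i=1+1/H$. By (7),
$$Y_h+Z_h\le(1+1/H)Y_{h+1}+10C_1\sqrt{HSAn\iota}+nd_h.$$
Multiply by $(1+1/H)^{h-1}\in[1,3]$ and sum over $h$. The $Y$ terms telescope, leaving
$$Y_1+\sum_hZ_h\le30C_1K\sqrt{n\iota}+3n\Delta(I).$$

Finally, apply Lemma 4 with $w^m=\underline v$. Since $\mathcal B_h^m\underline v_{h+1}\ge\underline q_h$, it gives
$$\sum_m\big(F(I)-R_m\big)\le\sum_hZ_h+3\sqrt{nH\iota}.$$
Adding $Y_1=\sum_m(g_m-F(I))$ to both sides proves part 2. ∎

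### A.4 Proof of Theorem 1

Suppose first that $W\in[M]$. The restarts cut $[M]$ into at most $2M/W$ intervals. On each such interval $I$, Proposition 5 and (8) both hold except with probability $2e^{-2\iota}\le\delta/W$. When they hold, (10) gives
$$\sum_{m\in I}(f_m^*-f_m)=\sum_{m\in I}\big[(f_m^*-g_m)+(g_m-R_m)+(R_m-f_m)\big]\le2c\sqrt W+4W\Delta(I).$$

An interval on which they fail contributes at most $W$. The expected total contribution of such intervals is at most $2\delta M/W$. By Markov's inequality, their total is at most $2M/W$ with probability at least $1-\delta$. In that case,
$$\sum_{m=1}^M(f_m^*-f_m)\le5cM/\sqrt W+4\kappa WB,$$
and (4) gives the claim.

For real $W\ge1$, rounding up at most doubles $W$, and capping it at $M$ produces the term $K\sqrt M$. For $W<1$, the trivial bound $LM$ suffices. ∎

## Appendix B. Proof of Theorem 2

### B.1 Preliminaries

Assume $M\ge4$, since otherwise the bound $LM$ suffices. We toss the scheduling coin of each dyadic interval just before its first episode. This does not change the law of the algorithm.

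A block of nominal length $\ell$ follows $\ell-1$ episodes played since the last alarm, or since the start. This has three consequences:

- every nominal length is at most $M$, so dyadic intervals have at most $\hat n$ different lengths;
- each doubling sequence has at most $\hat n$ blocks;
- the nominal lengths of the blocks that end in an alarm sum to at most $M$.

Partition $[M]$ from left to right into maximal intervals $I_1,\dots,I_J$ satisfying $\Delta(I_j)\le\rho(|I_j|)$. Call them *pieces*, and put $F_j=F(I_j)$. The pieces are deterministic.

For $j<J$, let $I_j^+$ be $I_j$ together with the next episode. Maximality gives $\Delta(I_j^+)\sqrt{2|I_j|}>c$. Also $\sum_{j<J}\Delta(I_j^+)\le\kappa B$. By Hölder's inequality,
$$J-1\le\sum_{j<J}\big(\Delta(I_j^+)/c\big)^{2/3}(2|I_j|)^{1/3}\le(\kappa B/c)^{2/3}(2M)^{1/3}.\tag{12}$$

We work on the event that (8) holds for every interval, and that Proposition 5 holds for every copy within the piece where its scheduled interval starts. A copy is identified by the start and length of that interval, so there are at most $M^2$ possible copies. The event fails with probability at most $2M^2e^{-2\iota}\le\delta/2$.

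We also require that every interval $I$ played within one block satisfy
$$\sum_{D\text{ scheduled, starting in }I}\sqrt{\min\{|D|,|I|\}/|I|}\ \le\ \hat c/c.\tag{13}$$
To see that this is likely, fix $I$ and consider the coins tossed during $I$. Suppose $I$ lies in one block, of nominal length $\ell\ge|I|$. At most $|I|/x+1$ dyadic intervals of length $x$ start in $I$. Each contributes a term with conditional mean
$$\sqrt{x/\ell}\,\sqrt{\min\{x,|I|\}/|I|}\le\min\{x/|I|,1\}.$$
So the means total at most $2$ for each length, and at most $2\hat n$ overall. By Lemma 10, the sum in (13) is at most $4\hat n+\log(4M^2/\delta)\le\hat c/c$ for all such $I$, except with probability $\delta/4$.

### B.2 The number of alarms

**Lemma 6.** *Let $I\subseteq I_j$ be an initial segment of a scheduled interval, played in full within that interval's block. Then*
$$\min_{m\in I}g_m\ge F_j,\qquad\operatorname{avg}_I(g-R)\le2\hat\rho(|I|),\qquad|\operatorname{avg}_IR-F_j|\le2\hat\rho(|I|).$$

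*Proof.* Dyadic intervals are nested or disjoint, and the shortest scheduled one acts. So every copy acting in $I$ belongs to an interval that starts in $I$. Part 1 of Proposition 5 gives the first claim.

The copy of $D$ acts at most $\min\{|D|,|I|\}$ times in $I$. Sum part 2 over the copies, and use (13) and $\Delta(I_j)\le\rho(|I|)$. This gives $\operatorname{avg}_I(g-R)\le\hat\rho(|I|)+3\rho(|I|)$, and hence the second claim.

The first two claims give $\operatorname{avg}_IR\ge F_j-2\hat\rho(|I|)$. In the other direction, (8) and (10) give $\operatorname{avg}_IR\le F_j+2\rho(|I|)$. ∎

While the played part of a block lies in one piece $I_j$, Lemma 6 shows that $U_m\ge F_j$ and that neither test raises an alarm. So a block ending in an alarm crosses a boundary between pieces. There are therefore at most $J-1$ alarms and at most $J\hat n$ blocks.

In a block with $n$ played episodes, Test 2 raised no alarm during the first $n-1$. The sum of $g_m-R_m$ over the block is thus at most $3\hat c\sqrt{n-1}+1\le4\hat c\sqrt n$. By Cauchy–Schwarz,
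$$\sum_{m=1}^M(g_m-R_m)\le4\hat c\sqrt{J\hat nM}.\tag{14}$$

### B.3 Charging the underestimates

Consider a dyadic interval $D$ at the moment its coin is tossed. Call it a *trap* if it lies in a piece $I_j$ and some earlier episode $m$ of the same block has
$$g_m\le F_j-11\hat\rho(|D|).$$
Whether $D$ is a trap is determined before the toss.

**Lemma 7.** *Except on a further event of probability $\delta/4$,*
$$\sum_{\text{traps }D}\sqrt{|D|}\le2\hat n\sqrt{JM}+2\sqrt M\log(4/\delta).$$

*Proof.* Suppose a scheduled trap $D$ is played to its end. By Lemma 6, $\operatorname{avg}_DR\ge F_j-2\hat\rho(|D|)$, so Test 1 raises an alarm. Hence scheduled traps occur only in blocks that end in an alarm, and such a block has at most one of each length.

Let $\ell_D$ be the nominal length of the block of $D$. There are fewer than $J$ alarm blocks, and their nominal lengths sum to at most $M$. Therefore
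$$\sum_{\text{scheduled traps }D}\sqrt{\ell_D}\le\hat n\sqrt{JM}.$$
Apply the second bound of Lemma 10 to the sequence of all coins, with
$$X_D=\sqrt{\ell_D/M}\;\mathbf 1\{D\text{ is a scheduled trap}\}\in[0,1].$$
The conditional mean of $X_D$ is $\sqrt{|D|/M}\;\mathbf 1\{D\text{ is a trap}\}$, and the claim follows. ∎

**Lemma 8.** *We have*
$$\sum_j\sum_{m\in I_j}(F_j-g_m)^+\le44\hat c\sqrt{2J\hat nM}+22\hat c\sum_{\text{traps }D}\sqrt{|D|}.$$

*Proof.* Cut $[M]$ at all boundaries of blocks and pieces. This gives at most $2J\hat n$ *cells*.

Take $m\in I_j$ with $g_m<F_j$. Let $x$ be the least power of two such that $11\hat\rho(x)\le F_j-g_m$. Then $x\ge2$, because $F_j-g_m\le1<11\hat c$. By minimality,
$$F_j-g_m<11\hat\rho(x/2)=22\hat\rho(2x).$$
Let $k$ be the number of episodes from $m$ to the end of its cell, inclusive.

If $k<2x$, then $F_j-g_m\le22\hat c/\sqrt k$. Such terms total at most $44\hat c\sqrt n$ in a cell of length $n$. By Cauchy–Schwarz, they total at most $44\hat c\sqrt{2J\hat nM}$ over all cells.

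If $k\ge2x$, let $D$ be the first dyadic interval of length $x$ that starts after $m$. It lies in the cell of $m$, and it is a trap by the choice of $x$. Charge $F_j-g_m\le22\hat\rho(|D|)$ to it. A trap $D$ is charged only by the $|D|$ episodes just before it, so its total charge is at most $22\hat c\sqrt{|D|}$. ∎

### B.4 Proof of Theorem 2

All the events above hold together with probability at least $1-\delta$. For $m\in I_j$, write
$$f_m^*-f_m=(f_m^*-F_j)+(F_j-g_m)+(g_m-R_m)+(R_m-f_m).$$
By (10), the first terms sum to at most $\sum_jc\sqrt{|I_j|}\le c\sqrt{JM}$. Lemmas 7 and 8 bound the sum of the second terms, (14) the third, and (8) the fourth. With (12), we obtain
$$\sum_{m=1}^M(f_m^*-f_m)=\widetilde O\big(c\sqrt{JM}\big)=\widetilde O\big(c\sqrt M+c^{2/3}(\kappa B)^{1/3}M^{2/3}\big).$$
Since $c=\widetilde O(\kappa K)$, inequality (4) gives (5). ∎

## Appendix C. Proof of Proposition 3

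Make both states absorbing. The second state is never visited. One of its rewards changes once from $0$ to $1$, so $B=1$. At $s_1$ and step $h$, the second action pays $1$ and the first pays $1-\varepsilon_h$, where
$$\varepsilon_h=\tfrac12k_h\sqrt{H/n}\le\tfrac12.$$

Since $\beta=1/H$, (2) gives $\kappa_h\le2/k_h$. Suppose all entries of a copy's tables $q$ equal $1$. The copy then picks the first action, and its update averages in
$$T_h(1-\varepsilon_h,1)+b(t)\ge1-\kappa_h\varepsilon_h+\sqrt{H/n}\ge1.$$
This also covers $h=H$, since $T_H$ does not depend on its second argument. All entries of $q$ therefore stay at $1$, and the first action is always played. Returns are deterministic, so each episode has regret $\sum_h\varepsilon_h\ge H^{5/2}/(4\sqrt n)$. ∎

## Appendix D. Auxiliary lemmas

**Lemma 9 (Azuma–Hoeffding).** *Let $\xi_1,\dots,\xi_n$ be martingale differences with $|\xi_i|\le a_i$ for constants $a_i$. With probability at least $1-2e^{-x}$, we have $|\sum_i\xi_i|\le\sqrt{2x\sum_ia_i^2}$.*

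**Lemma 10 (Chernoff bound).** *Let $X_i\in[0,1]$ be an adapted sequence of bounded length, with conditional means $\mu_i$. Each of the following holds with probability at least $1-e^{-x}$:*
$$\sum_iX_i\le2\sum_i\mu_i+x,\qquad\sum_i\mu_i\le2\sum_iX_i+2x.$$

*Proof.* By convexity, $e^{\lambda X_i}\le1+(e^\lambda-1)X_i$. Hence $\exp\big(\lambda\sum_iX_i-(e^\lambda-1)\sum_i\mu_i\big)$ has expectation at most $1$. Apply Markov's inequality with $\lambda=1$ and with $\lambda=-1$. ∎

**Lemma 11 (Jin et al. 2018, Lemma 4.1 and the identity preceding it).** *Let $\alpha_t=(H+1)/(H+t)$ and $\alpha_t^i=\alpha_i\prod_{l=i+1}^t(1-\alpha_l)$. For $t\ge1$,*
$$\sum_{i\le t}\alpha_t^i=1,\qquad\frac1{\sqrt t}\le\sum_{i\le t}\frac{\alpha_t^i}{\sqrt i}\le\frac2{\sqrt t},\qquad\sum_{i\le t}(\alpha_t^i)^2\le\frac{2H}t.$$
*For $i\ge1$, we also have $\sum_{t\ge i}\alpha_t^i=1+1/H$.*
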